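# On maximum depth classifiers for populations with independent components

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum half-space depth classifier attains the Bayes risk when equally likely unimodal elliptic populations differ only in location. We determine how much of this survives when ellipticity is replaced by independence of the $d$ co-ordinates. The results concern the population version of the classifier, for two equally likely populations that differ by a shift.

For i.i.d. co-ordinates with a continuous density, the excess risk tends to zero as $d\to\infty$, uniformly in the shift, if and only if that density is normal or belongs, up to location and scale, to a one-parameter family of compactly supported densities that we construct. For every other continuous density, the worst case excess risk stays bounded away from zero. For a symmetric log-concave density with finite Fisher information, we find the exact limiting error rate under shifts spread thinly over many co-ordinates. For arbitrary independent symmetric log-concave co-ordinates, the error rate is at most $C\Delta^{\kappa}$ in every dimension, where $\Delta$ is the Bayes risk and $C,\kappa>0$ are absolute constants. Examples show that this bound fails if any one of independence, symmetry and log-concavity is dropped, and that it fails for spatial depth.

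**Keywords and Phrases :** Bayes risk, Cramér transform, half-space depth, independent components, location shift models, log-concavity, spatial depth.

## 1 Introduction : depth based classification without ellipticity

A maximum depth classifier assigns an observation to the population in which it is most central. We use two measures of centrality of a point $\mathbf x$ with respect to a random vector $\mathbf X$ with density $f$ on $\mathbb R^d$.

- Half-space depth (HD) (Tukey, 1975) is $D(\mathbf x)=\inf_{\mathbf u\ne\mathbf 0}P\{\mathbf u'(\mathbf X-\mathbf x)\ge0\}$.
- Spatial depth (SPD) (see e.g., Vardi and Zhang, 2000) is $1-\|\boldsymbol\Xi(\mathbf x)\|$, where $\boldsymbol\Xi(\mathbf x)=E\{(\mathbf x-\mathbf X)/\|\mathbf x-\mathbf X\|\}$.

Consider two populations $f(\mathbf x)$ and $f(\mathbf x-\boldsymbol\mu)$ with equal priors. The HD classifier chooses the first if $D(\mathbf x)>D(\mathbf x-\boldsymbol\mu)$, chooses the second if the inequality is reversed, and tosses a fair coin otherwise. We write $\Delta_{HD}(\boldsymbol\mu)$ for its misclassification rate, $\Delta_{SPD}(\boldsymbol\mu)$ for that of the analogous SPD classifier, and $\Delta(\boldsymbol\mu)$ for the Bayes risk. When ties have probability zero, $\Delta_{HD}$ and $\Delta_{SPD}$ are the large sample limits of the error rates of the empirical classifiers.

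Ghosh and Chaudhuri (2005) proved that the HD classifier attains the Bayes risk for unimodal elliptic $f$, and that the SPD classifier does so for unimodal spherical $f$. Later authors obtained optimality in larger models by changing the depth or the decision rule (see e.g., Li, Cuesta-Albertos and Liu, 2012; Paindaveine and Van Bever, 2015; Dutta, Sarkar and Ghosh, 2016). For the original rule, the closest result that we know is due to Dutta, Ghosh and Chaudhuri (2011). They showed that the HD contours of a unimodal $l_q$-symmetric density agree with its density contours only when $q=2$. This covers the product densities proportional to $\exp(-\sum|x_i|^q)$. It says nothing about other marginals, or about the size of the loss.

Here we study general product densities
$$f(\mathbf x)=\prod_{i=1}^dp_i(x_i).\tag{1.1}$$
HD is affine invariant, so our results for it also hold for nonsingular linear mixtures of independent components. Section 2 relates the depth to an additive function of the co-ordinates. Section 3 finds all continuous marginals for which, in the i.i.d. case, the optimality theorem of Ghosh and Chaudhuri holds asymptotically in $d$. Sections 4 and 5 measure the loss for other marginals. All proofs are in the Appendix.

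## 2 Half-space depth and the Cramér transform

Let $X$ have a log-concave density $p$ on the line, and let $(\ell,r)$ be the interior of its support. Define
$$\Lambda(t)=\log Ee^{tX},\qquad \rho(x)=\sup_t\{tx-\Lambda(t)\},\qquad \psi=\rho',\qquad v=\psi^2/\psi'.$$
The function $\Lambda$ is finite exactly on an open interval $T$ containing $0$. Its derivative maps $T$ increasingly onto $(\ell,r)$ and has inverse $\psi$ (see e.g., Barndorff-Nielsen, 1978). Thus, for $t=\psi(x)$, the tilted density $e^{ty-\Lambda(t)}p(y)$ has mean $x$ and variance $1/\psi'(x)$. The Cramér transform $\rho$ is strictly convex on $(\ell,r)$, vanishes at $EX$, and tends to infinity at both ends. Outside $(\ell,r)$ we have $\rho=\infty$, and we put $v=\infty$ there.

In the model (1.1) with log-concave marginals, write
$$R(\mathbf x)=\sum_i\rho_i(x_i),\qquad S(\mathbf x)=\Big\{\sum_iv_i(x_i)\Big\}^{1/2}.$$

**Proposition 2.1 :** *Suppose that the $p_i$ are log-concave and that $\mathbf x$ is an interior point of the support of $f$.*

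*(a) For an absolute constant $c>0$, we have $c\le\{1+S(\mathbf x)\}e^{R(\mathbf x)}D(\mathbf x)\le2$.*

*(b) Along any sequence of such models and points with $S(\mathbf x)\to\infty$ and $\max_iv_i(x_i)/S^2(\mathbf x)\to0$, we have $S(\mathbf x)e^{R(\mathbf x)}D(\mathbf x)\to(2\pi)^{-1/2}$.*

This proposition is a tool, and the ideas behind it are not ours. For a single half-space, part (b) is an expansion of the type found by Bahadur and Ranga Rao (1960). The comparison of $D$ with $e^{-R}$ goes back to Dyer, Füredi and McDiarmid (1992). Brazitikos and Pafis (2026) obtained the order $e^{-R}/\sqrt d$ for a class of product measures at points of a small cube. Related estimates for convex bodies and log-concave measures appear in Pafis (2026) and Giannopoulos and Pafis (2026). We include a proof because we need the exact constant: the classifier compares two depths whose ratio may be close to one.

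For i.i.d. log-concave co-ordinates, $\bar v=Ev(X)$ is finite and positive (see Lemma 2.1 in the Appendix). Hence $S^2(\mathbf X)/d\to\bar v$ and $\max_iv(X_i)/d\to0$ in probability, and
$$\log D(\mathbf X)=-R(\mathbf X)-\tfrac12\log(2\pi\bar vd)+o_P(1).\tag{2.1}$$

## 3 Asymptotic optimality

The Bayes classifier adds the terms $-\log p(x_i)$, whereas (2.1) suggests that the HD classifier adds the terms $\rho(x_i)$. The two sums give the same ordering if
$$p=Ke^{-\gamma\rho}\quad\text{for some constants }K,\gamma>0.\tag{3.1}$$
Since $\rho$ is computed from $p$, this is a nonlinear integral equation.

**Proposition 3.1 :** *Up to location and scale, the log-concave densities satisfying (3.1) are as follows. For $\gamma>1$ there is none. For $\gamma=1$ there is only the normal density. For each $\gamma\in(0,1)$ there is exactly one, denoted by $p_\gamma$. It is continuous and symmetric with support $[-1,1]$, and $p_\gamma(x)/(1-|x|)^{\gamma/(1-\gamma)}$ is bounded away from zero and infinity on $(-1,1)$.*

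The next theorem assumes no symmetry, unimodality or moment condition.

**Theorem 3.1 :** *Let $p$ be a continuous density on the line, and take $p_i=p$ for all $i$ in (1.1).*

*(a) If $p$ is normal, or equals some $p_\gamma$ up to location and scale, then*
$$\lim_{d\to\infty}\ \sup_{\boldsymbol\mu\in\mathbb R^d}\{\Delta_{HD}(\boldsymbol\mu)-\Delta(\boldsymbol\mu)\}=0.$$

*(b) For every other $p$,*
$$\liminf_{d\to\infty}\ \sup_{\boldsymbol\mu}\{\Delta_{HD}(\boldsymbol\mu)-\Delta(\boldsymbol\mu)\}>0,$$
*even if the supremum is restricted to shifts in the first two co-ordinates.*

A population with marginals $p_\gamma$ is supported on a cube, so it is not elliptic for any $d\ge2$. On the other hand, if densities are required to be continuous and positive everywhere, as in Ghosh and Chaudhuri (2005), only the normal remains.

## 4 Limiting misclassification rates

We now compute the loss when the shift is spread over many co-ordinates. Let $\Phi$ be the standard normal distribution function.

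**Theorem 4.1 :** *Suppose that all $p_i$ equal a symmetric, log-concave, absolutely continuous density $p$, with score $s=-p'/p$ and Fisher information $I=Es^2(X)<\infty$. Let $\|\boldsymbol\mu\|\to\delta\in(0,\infty)$ and $\max_i|\mu_i|\to0$ as $d\to\infty$. Then $E\psi^2(X)<\infty$, and*
$$\Delta(\boldsymbol\mu)\to\Phi\Big(-\frac{\delta}{2}\sqrt I\Big),\qquad \Delta_{HD}(\boldsymbol\mu)\to\Phi\Big(-\frac\delta2\sqrt{\mathrm{eff}(p)\,I}\Big),$$
*where $\mathrm{eff}(p)$ is the squared correlation between $\psi(X)$ and $s(X)$. Moreover, $\mathrm{eff}(p)\ge1/54$, and $\mathrm{eff}(p)=1$ if and only if (3.1) holds.*

The lower bound on the efficiency is in the spirit of Hodges and Lehmann (1956). We make no claim that $1/54$ is the best constant. Spatial depth behaves differently.

**Proposition 4.1 :** *Suppose that all $p_i$ equal a bounded density with variance $\sigma^2<\infty$. Let $\boldsymbol\mu\neq\mathbf 0$, $\|\boldsymbol\mu\|\to\delta\in[0,\infty)$ and $\max_i|\mu_i|/\|\boldsymbol\mu\|\to0$ as $d\to\infty$. Then $\Delta_{SPD}(\boldsymbol\mu)\to\Phi\{-\delta/(2\sigma)\}$.*

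This is also the limiting error rate of linear discriminant analysis with known parameters. The corresponding efficiency $1/(\sigma^2I)$ equals one only at the normal, and it is arbitrarily small for slightly smoothed uniform densities. The proof rests on the concentration of distances in high dimension, which Dutta, Sarkar and Ghosh (2016) also used to study SPD.

## 5 A bound for every dimension, and its limits

The next result needs no limit, no smoothness and no common marginal. Like the inequality of Cover and Hart (1967), it bounds the error of a classifier in terms of the Bayes risk alone.

**Theorem 5.1 :** *There are absolute constants $C,\kappa,L>0$ with the following property. For every $d$, all symmetric log-concave densities $p_1,\dots,p_d$ and every $\boldsymbol\mu$, in the model (1.1),*
$$\Delta_{HD}(\boldsymbol\mu)\le C\,\Delta(\boldsymbol\mu)^{\kappa}.$$
*Further, $\Delta_{HD}(L\boldsymbol\mu)\le\Delta(\boldsymbol\mu)$ whenever $\Delta(\boldsymbol\mu)\le1/4$.*

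So, in this range, using half-space depth in place of the density costs at most a constant factor in the separation of the populations. None of the hypotheses can be removed.

**Theorem 5.2 :** *In each of the following cases, $\Delta(\boldsymbol\mu)\to0$ as $d\to\infty$, while $\liminf\Delta_{HD}(\boldsymbol\mu)\ge1/2$.*

*(a) (No symmetry.) The co-ordinates are i.i.d. standard exponential, and every $\mu_i$ equals a sufficiently small fixed $m>0$.*

*(b) (No log-concavity.) The co-ordinates are i.i.d. standard Cauchy, and every $\mu_i=1$.*

*(c) (No independence.) $\mathbf X=(\mathbf U,Z)$, where $\mathbf U$ is uniform on the unit ball of $\mathbb R^k$, $k=d-1$, $Z$ is an independent standard normal variable, and $\boldsymbol\mu=(1/k,0,\dots,0,k^{1/8})$.*

*Also, for i.i.d. co-ordinates with density $p_{1/4}$ and every $\mu_i=d^{-2/3}$, we have $\Delta(\boldsymbol\mu)\to0$ and $\Delta_{HD}(\boldsymbol\mu)\to0$, but $\Delta_{SPD}(\boldsymbol\mu)\to1/2$.*

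## 6 Concluding remarks

With many independent symmetric log-concave components, half-space depth adapts to the marginals through their Cramér transforms. In the setting of Proposition 4.1, spatial depth uses only the variance. At the population level this favours HD, although the numerical work of Ghosh and Chaudhuri (2005) in low dimensions favoured SPD. Theorem 5.2(b) shows that the good performance of HD for elliptic Cauchy populations does not extend to independent Cauchy co-ordinates.

Our results describe the classifier when training data are unlimited. With $n$ observations, the empirical half-space depth of $\mathbf x$ is positive with probability at most $nD(\mathbf x)$. By (2.1), $n$ must therefore be exponential in $d$ for a typical test case to have positive empirical depth. We have not found the best constants in Theorems 4.1 and 5.1, and we have not treated simplicial, majority or projection depth.

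## Appendix : Proofs

The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except in the proofs of Propositions 3.1 and 4.1 and Theorems 3.1 and 5.2, where they may depend on $p$. A distribution is called standardized if it has mean zero and identity covariance matrix. We use four standard facts.

**(F1)** Marginals and linear images of log-concave densities are log-concave (Prékopa, 1973).

**(F2)** A standardized log-concave variable $Y$ has density at most $1$ and satisfies $P(|Y|>t)\le e^{1-t}$. A standardized log-concave density on $\mathbb R$ or $\mathbb R^2$ is at least $c$ on the ball of radius $1/9$ about the origin (Lovász and Vempala, 2007, Section 5).

**(F3)** An integrable log-concave function on the line is at most $e$ times its value at its barycenter (Fradelizi, 1997).

**(F4)** A weak limit of standardized log-concave distributions in a fixed dimension is standardized and log-concave. The densities converge almost everywhere (Cule and Samworth, 2010, Proposition 2). By concavity of their logarithms, they therefore converge uniformly on compact subsets of the interior of the limiting support.

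**Lemma 2.1 :** For a log-concave density $p$, we have $P\{\rho(X)>y\}\le2e^{-y}$ and $\sqrt v\le C(1+\rho)$. In the model (1.1) with log-concave marginals, for every $\boldsymbol\mu$,
$$ES^2(\mathbf X)\le Cd,\qquad P\{S^2(\mathbf X+\boldsymbol\mu)<cd\}\le e^{-d/8}.$$

**Proof of Lemma 2.1 :** We may standardize the marginals. The first bound is Chernoff's inequality for the two tails.

Fix $x\in(\ell,r)$, let $Y$ have the tilted density with mean $x$, and put $W=\psi(x)(Y-x)$. Then $W$ has mean zero and variance $v(x)$, and $Ee^{-W}=e^{\rho(x)}$. By (F2), $Ee^{-W}\ge ce^{\sqrt{v(x)}/18}$. This proves the bound on $v$, and hence that on $ES^2(\mathbf X)$.

By (F2), the cumulant generating function of a standardized log-concave variable is at most $Ct^2$ for $|t|\le1/2$. Applied to $X$, this gives
$$\rho(x)\ge c\quad\text{for }|x|\ge1/4.\tag{A.1}$$
Applied to $W$, it gives $\rho(x)\le Cv(x)$ when $v(x)\le1/4$. Hence $v(x)\ge c$ for $|x|\ge1/4$. The events $\{|X_i+\mu_i|\ge1/4\}$ are independent and have probability at least $1/2$. By Hoeffding's inequality, at least $d/4$ of them occur with probability at least $1-e^{-d/8}$. □

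**Proof of Proposition 2.1 :** Let $Y_i$ be independent variables having the tilted densities with means $x_i$. Put $U_i=(Y_i-x_i)\sqrt{\psi_i'(x_i)}$ and $w_i=\psi_i(x_i)/\sqrt{\psi_i'(x_i)}$. The $U_i$ are standardized and log-concave, and $\|\mathbf w\|=S=S(\mathbf x)$. A change of measure gives
$$e^{R(\mathbf x)}D(\mathbf x)=\inf_{\mathbf u\ne\mathbf0}J(\mathbf u),\qquad J(\mathbf u)=E\big[e^{-\mathbf w'\mathbf U}\mathbf 1\{\mathbf u'\mathbf U\ge0\}\big].$$

(a) If $S>0$, the density of $\mathbf w'\mathbf U$ is at most $1/S$, so $J(\mathbf w)\le\min(1,1/S)$. This gives the upper bound, which is trivial for $S=0$.

Given $\mathbf u$, choose orthonormal $\boldsymbol\alpha,\boldsymbol\beta$ with $\mathbf w=S\boldsymbol\alpha$ and $\mathbf u=u_1\boldsymbol\alpha+u_2\boldsymbol\beta$. The pair $(A,B)=(\boldsymbol\alpha'\mathbf U,\boldsymbol\beta'\mathbf U)$ has a standardized log-concave density $q$. On the rectangle $|a|\le1/\{20(1+S)\}$, $|b|\le1/20$, we have $e^{-Sa}q(a,b)\ge c$. Half of this rectangle satisfies $u_1a+u_2b\ge0$, so $J(\mathbf u)\ge c/(1+S)$. For $d=1$, use an interval in place of the rectangle.

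(b) Take any sequence of vectors $\mathbf u$, and pass to a subsequence along which $(A,B)$ converges weakly. By assumption, $\eta=\max|\alpha_i|\to0$. At most $1/\eta$ indices have $|\beta_i|>\sqrt\eta$. They contribute at most $\eta$ to $\sum\alpha_i^2$, and at most $\sqrt\eta$ in absolute value to $\sum\alpha_i\beta_i=0$.

By Lyapunov's theorem, the sums over the remaining indices converge, along a further subsequence, to independent normal variables. These sums are independent of the omitted terms. Thus the limit of $(A,B)$ has density $\phi(a)h(b)$, where $\phi=\Phi'$ and $h$ has mean zero.

We may also assume that the unit vector proportional to $(u_1/S,u_2)$ converges to some $(\tau_1,\tau_2)$. Now
$$SJ(\mathbf u)=\iint e^{-z}\,\mathbf 1\{u_1z/S+u_2b\ge0\}\,q(z/S,b)\,dz\,db.$$
By (F4) and Fatou's lemma,
$$\liminf SJ(\mathbf u)\ge\phi(0)\iint e^{-z}\,\mathbf 1\{\tau_1z+\tau_2b>0\}\,h(b)\,dz\,db.$$
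The last integral is infinite if $\tau_1\le0$. If $\tau_1>0$, it equals $\int e^{\tau_2b/\tau_1}h(b)\,db$, which is at least $1$ by Jensen's inequality. Finally, if $q_A$ is the density of $A$, dominated convergence gives $SJ(\mathbf w)=\int_0^\infty e^{-z}q_A(z/S)\,dz\to\phi(0)$. □

**Proof of Proposition 3.1 :** Let $p$ satisfy (3.1) and have mean zero. For $t\in T$, Legendre duality shows that the tilted density has supremum $K\exp\{\gamma\Lambda(t/\gamma)-\Lambda(t)\}$. Its variance is $\Lambda''(t)$, so (F2) gives
$$c\le\Lambda''(t)\exp\big[2\{\gamma\Lambda(t/\gamma)-\Lambda(t)\}\big]\le C,\qquad t\in T.\tag{A.2}$$
In particular, $t\in T$ implies $t/\gamma\in T$. Conversely, if $t/\gamma$ lies in the open set $T$, then $ty-\gamma\rho(y)$ decreases at least linearly as $|y|\to\infty$, so $t\in T$. Hence $T=\gamma T$, which gives $T=\mathbb R$ for $\gamma\ne1$. For $\gamma=1$, $\Lambda''$ is bounded, whereas $\Lambda$ would tend to infinity at a finite end point of $T$. So $T=\mathbb R$ in this case too.

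*(i) (The case $\gamma>1$.)* Put $g(t)=\Lambda(t)-\gamma\Lambda(t/\gamma)$ and $G(t)=\int_0^te^{2g}$ for $t\ge0$. Then $g'(t)=\int_{t/\gamma}^t\Lambda''$, so $g$ increases, and (A.2) gives
$$g'(t)\ge c\int_{t/\gamma}^te^{2g}\ge c(1-1/\gamma)G(t).$$
Since $G''=2g'G'$ and $G'(0)=1$, integration gives $G'\ge1+cG^2$. Thus $G$ becomes infinite at a finite point, which contradicts $T=\mathbb R$.

*(ii) (The case $\gamma=1$.)* The normal density clearly satisfies (3.1). For any solution, (A.2) shows that the support is $\mathbb R$ and that $c\le\psi'\le C$. Let $Y_x$ have density proportional to $\exp\{\psi(x)y-\rho(y)\}$. It has mean $x$ and variance $1/\psi'(x)$. Integration by parts gives
$$E[(Y_x-x)\{\psi(Y_x)-\psi(x)\}]=1,\qquad E\{\psi(Y_x)-\psi(x)\}^2=E\psi'(Y_x).$$
Suppose that $\psi$ is not affine. By the Cauchy–Schwarz inequality, the continuous function $\chi(x)=E\psi'(Y_x)-\psi'(x)$ is then strictly positive everywhere.

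Let $\zeta(x)=\log(1+x^2)$. By (F2), every moment of $Y_x-x$ is bounded uniformly in $x$. A Taylor expansion, treating $|Y_x-x|\le|x|/2$ and its complement separately, gives
$$E\zeta(Y_x)-\zeta(x)=\frac{\zeta''(x)}{2\psi'(x)}+O(|x|^{-3}).$$
This is negative outside a compact interval, because $\zeta''(x)\sim-2/x^2$. For $\epsilon>0$, the function $\psi'-\epsilon\zeta$ attains its maximum at some $x$, and there
$$0<\chi(x)\le\epsilon\{E\zeta(Y_x)-\zeta(x)\}.$$
So $x$ lies in that compact interval, where $\chi\ge c$ and the right side is at most $C\epsilon$. This is impossible for small $\epsilon$. Hence $\psi$ is affine and $p$ is normal.

*(iii) (The case $\gamma<1$.)* We first show that the support is bounded. Put $g(t)=\gamma\Lambda(t/\gamma)-\Lambda(t)$ for $t\ge0$, so that $g(0)=0$ and $g'(t)=\int_t^{t/\gamma}\Lambda''\ge0$. By (A.2), $g'(t)\ge cte^{-2g(\tau)}$ for $0\le t\le\gamma\tau$. Hence $g(\tau)\ge c\tau^2e^{-2g(\tau)}$, and so $e^{3g(\tau)}\ge c\tau^2$. Now (A.2) gives $\Lambda''(\tau)\le C\tau^{-4/3}$, and $r=\int_0^\infty\Lambda''$ is finite. The same argument applies to $\ell$. After a change of location and scale, the support is $[-1,1]$.

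For bounded, compactly supported $q\ge0$, define
$$\mathcal Tq(x)=\Big\{\inf_t\int e^{t(y-x)}q(y)\,dy\Big\}^\gamma.$$
The function $\mathcal Tq$ is log-concave. The operator preserves order, and $\mathcal T(Mq)=M^\gamma\mathcal Tq$ for $M>0$. A compactly supported density satisfies (3.1) if and only if a positive multiple of it is a fixed point of $\mathcal T$.

For existence, put $\alpha=\gamma/(1-\gamma)$ and $\omega(x)=(1-|x|)_+^\alpha$. For $0\le x<1$,
$$\frac{(1-x)^{\alpha+1}}{\alpha+1}\le\inf_t\int e^{t(y-x)}\omega(y)\,dy\le e\,\Gamma(\alpha+1)(1-x)^{\alpha+1}.$$
The lower bound comes from integrating only where $t(y-x)\ge0$, and the upper bound from taking $t=1/(1-x)$. The infimum vanishes for $|x|\ge1$. Since $(\alpha+1)\gamma=\alpha$, we get $c\,\omega\le\mathcal T\omega\le C\omega$.

Consider the even continuous functions that lie between two positive multiples of $\omega$. They form a complete space under the metric $\sup_{(-1,1)}|\log(q/\tilde q)|$ of Thompson (1963). The operator $\mathcal T$ maps this space into itself and contracts distances by the factor $\gamma$. Its fixed point, normalized to have integral one, is $p_\gamma$.

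For uniqueness, let $q,\tilde q$ be any two fixed points with support $[-1,1]$. For $\theta>1$, the function $\tilde q_\theta(x)=\theta^\alpha\tilde q(x/\theta)$ is also a fixed point, and it is bounded away from zero on $[-1,1]$. So $M=\sup_{[-1,1]}q/\tilde q_\theta$ is finite. Applying $\mathcal T$ to $q\le M\tilde q_\theta$ gives $M\le M^\gamma$, that is, $M\le1$. Letting $\theta\downarrow1$ gives $q\le\tilde q$. Interchanging the two functions gives $q=\tilde q$. □

**Proof of Theorem 3.1 :** Define
$$\mathcal E(\boldsymbol\mu)=\int\{f(\mathbf x)-f(\mathbf x-\boldsymbol\mu)\}_+\,\mathbf 1\{D(\mathbf x)\le D(\mathbf x-\boldsymbol\mu)\}\,d\mathbf x.$$
The excess risk $\Delta_{HD}(\boldsymbol\mu)-\Delta(\boldsymbol\mu)$ lies between one quarter and one half of $\mathcal E(\boldsymbol\mu)+\mathcal E(-\boldsymbol\mu)$.

(a) Here $f=K^de^{-\gamma R}$ with $\gamma\le1$. Fix $\epsilon\in(0,1)$. Let $\Omega_1$ be the set of interior points of the support where the remainder in (2.1) is at most $\epsilon$ in absolute value. Let $\Omega_2=\{S^2\ge cd\}$, with $c$ as in Lemma 2.1. Suppose that $\mathbf x\in\Omega_1$, $\mathbf y=\mathbf x-\boldsymbol\mu\in\Omega_2$ and $D(\mathbf x)\le D(\mathbf y)$.

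- If $\mathbf y\in\Omega_1$, then $R(\mathbf y)\le R(\mathbf x)+2\epsilon$, so $f(\mathbf x)-f(\mathbf y)\le2\epsilon f(\mathbf x)$.
- If $\mathbf y\notin\Omega_1$, Proposition 2.1(a) still gives $ce^{-R(\mathbf x)}/\sqrt d\le D(\mathbf y)\le Ce^{-R(\mathbf y)}/\sqrt d$, so $f(\mathbf x)\le Cf(\mathbf y)$.

Integrating, and adding the contributions of $\mathbf x\notin\Omega_1$ and $\mathbf y\notin\Omega_2$, we obtain
$$\mathcal E(\boldsymbol\mu)\le2\epsilon+(1+C)P(\mathbf X\notin\Omega_1)+e^{-d/8}.$$
The right side does not depend on $\boldsymbol\mu$ and tends to $2\epsilon$. This proves (a).

(b) For $\mathbf x\in\mathbb R^2$ and $\mathbf z\in\mathbb R^{d-2}$, put $g(\mathbf x)=p(x_1)p(x_2)$ and $Q_{\mathbf z}(\mathbf x)=D(\mathbf x,\mathbf z)$. Each $Q_{\mathbf z}$ is quasi-concave, since $D$ is. With $\mathbf Z=(X_3,\dots,X_d)$,
$$\mathcal E(\mathbf m,\mathbf0)=E\int\{g(\mathbf x)-g(\mathbf x-\mathbf m)\}_+\,\mathbf 1\{Q_{\mathbf Z}(\mathbf x)\le Q_{\mathbf Z}(\mathbf x-\mathbf m)\}\,d\mathbf x.$$

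*(i) (The case where $p$ is not log-concave.)* By continuity, $p^2\{(a+b)/2\}<p(a)p(b)$ for some $a\ne b$. So $g$ is smaller at the midpoint of $(a,b)$ and $(b,a)$ than at these two points. Take a thin triangle that contains this midpoint in its interior, with two vertices near $(a,b)$ and one at $(b,a)$. Around the midpoint and the vertices, we can find disjoint discs $B_0$ and $B_1,B_2,B_3$ of a common area $\tau$, and a number $\eta>0$, with the following property. Whenever $\mathbf y_j\in B_j$ for $j=0,\dots,3$, the point $\mathbf y_0$ lies in the convex hull of the other three, and $g(\mathbf y_j)\ge g(\mathbf y_0)+\eta$ for $j\ge1$.

By quasi-concavity, $Q_{\mathbf z}(\mathbf y_j)\le Q_{\mathbf z}(\mathbf y_0)$ for some $j\ge1$. Integration over the four discs gives
$$\sum_{j=1}^3\int_{B_j}\int_{B_0}\mathbf 1\{Q_{\mathbf z}(\mathbf x)\le Q_{\mathbf z}(\mathbf y)\}\,d\mathbf y\,d\mathbf x\ge\tau^2.$$
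Hence the integral of $\mathcal E(\mathbf m,\mathbf0)$ over the bounded set $\bigcup_{j\ge1}(B_j-B_0)$ is at least $\eta\tau^2$ for every $d\ge2$. This proves (b) in this case.

*(ii) (The case where $p$ is log-concave.)* Take $EX=0$, and write $R_2(\mathbf x)=\rho(x_1)+\rho(x_2)$. Suppose that some $\mathbf x,\mathbf y\in(\ell,r)^2$ satisfy both $R_2(\mathbf x)>R_2(\mathbf y)$ and $g(\mathbf x)>g(\mathbf y)$. With $\mathbf m=\mathbf x-\mathbf y$ held fixed, both inequalities persist on an open set of points $\mathbf x$. At each such point, Proposition 2.1(b) gives
$$Q_{\mathbf Z}(\mathbf x)/Q_{\mathbf Z}(\mathbf x-\mathbf m)\xrightarrow{P}\exp\{R_2(\mathbf x-\mathbf m)-R_2(\mathbf x)\}<1.$$
By Fatou's lemma, $\liminf\mathcal E(\mathbf m,\mathbf0)>0$, as required.

If there is no such pair, then $R_2(\mathbf x)>R_2(\mathbf y)$ implies $g(\mathbf x)\le g(\mathbf y)$. If $R_2(\mathbf x)=R_2(\mathbf y)>0$, apply this to $\mathbf x$ and $\theta\mathbf y$, let $\theta\uparrow1$, and then interchange the points. This gives $g(\mathbf x)=g(\mathbf y)$. Thus $\log\{g(\mathbf0)/g\}=H(R_2)$ for a nondecreasing function $H$ on $[0,\infty)$.

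Setting $x_2=0$ gives $\log\{p(0)/p\}=H(\rho)$. Since $\rho$ takes every value in $[0,\infty)$, the function $H$ is additive, and so $H(y)=\gamma y$ with $\gamma\ge0$. A continuous density cannot be constant on $(\ell,r)$, so $\gamma>0$. By Proposition 3.1, $p$ is then one of the densities in (a). □

**Lemma 4.1 :** Let $p$ be log-concave and symmetric about zero. Let $\bar F(x)=P(X>x)$, and let $s$ be the right derivative of $-\log p$. For $0<x<r$,

(i) $\psi(x)\bar F(x)\le2p(x)$;

(ii) $s(x)\le3\psi(x)$ whenever $xs(x)\ge3/2$.

**Proof of Lemma 4.1 :** Write $t=\psi(x)>0$ and $s=s(x)$. The log-concave function $q(y)=e^{ty}p(x+y)/p(x)$ has barycenter zero, and $q(0)=1$. So $q\le e$ by (F3). As $p$ is nonincreasing on $[0,\infty)$,
$$\bar F(x)/p(x)\le\int_0^\infty\min(1,e^{1-ty})\,dy=2/t.$$
For (ii), suppose that $t<s/3$. Then $q(y)\le e^{-2sy/3}$ for $y>0$. Also $q(-y)\ge e^{-sy/3}$ for $0<y<2x$, and $2x\ge3/s$. Since the barycenter is zero,
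$$\frac9{4s^2}\ge\int_0^\infty yq(y)\,dy=\int_0^\infty yq(-y)\,dy\ge\frac9{s^2}\Big(1-\frac2e\Big).$$
This is false, because $1-2/e>1/4$. □

**Proof of Theorem 4.1 :** Take the center of symmetry to be zero, and put $a=E\{\psi(X)s(X)\}$ and $b=E\psi^2(X)$. Let $\psi_\tau$ be $\psi$ truncated at $\pm\tau$. By Lemma 4.1(i) and integration by parts,
$$E\psi_\tau^2=4\int_0^r\psi_\tau\psi_\tau'\bar F\le4E\psi_\tau'=4E(\psi_\tau s)\le4\sqrt{I\,E\psi_\tau^2}.$$
Letting $\tau\to\infty$ gives $b\le16I$ and $b\le4a$.

Next, $d\nu=sp\,dx/p(0)$ is a probability measure on $(0,r)$, and $I=2p(0)\int s\,d\nu$. The interval where $p\le e^{-3/2}p(0)$ has $\nu$-measure $e^{-3/2}$. On it, $xs(x)\ge3/2$ by convexity of $-\log p$. As $s$ is nondecreasing, Lemma 4.1(ii) gives $a=2p(0)\int\psi\,d\nu\ge e^{-3/2}I/3$. Therefore
$$\mathrm{eff}(p)=\frac{a^2}{bI}\ge\frac a{4I}\ge\frac1{12e^{3/2}}>\frac1{54}.$$
The efficiency equals one exactly when $s$ is a positive multiple of $\psi$, which is (3.1).

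We now use the standard local asymptotic normality of location models with finite Fisher information (see e.g., Hájek and Šidák, 1967, Chapter VI). For fixed $\theta$, the log-likelihood ratio of the law of $\mathbf X+\theta\boldsymbol\mu$ to that of $\mathbf X$ is
$$\theta\sum_i\mu_is(X_i)-\theta^2\delta^2I/2+o_P(1).$$
This gives the limit of $\Delta(\boldsymbol\mu)$, and shows that the two laws are mutually contiguous. In particular, with probability tending to one, the segment from $\mathbf X$ to $\mathbf X+\boldsymbol\mu$ lies in the interior of the support. On this event,
$$W(\theta)=\sum_i\mu_i\psi(X_i+\theta\mu_i)$$
is nondecreasing on $[0,1]$. (For definiteness, put $\psi=0$ outside $(\ell,r)$.) By symmetry, $E\psi(X)=0$. Lindeberg's theorem and Le Cam's third lemma show that $W(\theta)$ converges in law to $N(\theta\delta^2a,\delta^2b)$.

Fix $\theta\in[0,1]$, and write $W(\theta)-W(0)=\sum\xi_i$, where $\xi_i=\mu_i\{\psi(X_i+\theta\mu_i)-\psi(X_i)\}$. Since $b<\infty$, we have $\max|\mu_i\psi(X_i)|\to0$ in probability. By contiguity, the same holds with $X_i+\theta\mu_i$ in place of $X_i$. So, for some $\eta_d\to0$, all the $\xi_i$ lie in $[0,\eta_d]$ with probability tending to one.

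The sum $V=\sum\xi_i\mathbf 1\{0\le\xi_i\le\eta_d\}$ is therefore tight, and $\mathrm{Var}(V)\le\eta_dEV$. By Chebyshev's inequality, $EV$ is bounded and $V-EV\to0$ in probability. Comparing the limit laws of $W(\theta)$ and $W(0)$ gives $EV\to\theta\delta^2a$. Thus $W(\theta)=W(0)+\theta\delta^2a+o_P(1)$. By monotonicity in $\theta$,
$$R(\mathbf X+\boldsymbol\mu)-R(\mathbf X)=\int_0^1W(\theta)\,d\theta=W(0)+\delta^2a/2+o_P(1).$$
By contiguity, (2.1) also holds at $\mathbf X+\boldsymbol\mu$. Hence $\log D(\mathbf X)-\log D(\mathbf X+\boldsymbol\mu)$ converges in law to $N(\delta^2a/2,\delta^2b)$. The same is true for $-\boldsymbol\mu$, so $\Delta_{HD}(\boldsymbol\mu)\to\Phi\{-\delta a/(2\sqrt b)\}$. □

**Proof of Proposition 4.1 :** Take $EX=0$ and $\mathbf u=\boldsymbol\mu/\|\boldsymbol\mu\|$. Consider any sequence of points with $\|\mathbf x\|^2/d\to\sigma^2$ and $\mathbf u'\mathbf x$ bounded. For independent copies $\mathbf X_1,\mathbf X_2$ of $\mathbf X$, put $N_j=\|\mathbf x-\mathbf X_j\|$ and $\mathbf e_j=(\mathbf x-\mathbf X_j)/N_j$. Differentiation in the direction $\mathbf u$ gives
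$$\tfrac12\,\partial_{\mathbf u}\|\boldsymbol\Xi(\mathbf x)\|^2=E\Big\{\frac{\mathbf u'(\mathbf x-\mathbf X_2)}{N_1N_2}-\frac{(\mathbf e_1'\mathbf e_2)\,\mathbf u'(\mathbf x-\mathbf X_1)}{N_1^2}\Big\}.$$
In probability, $N_j^2/d\to2\sigma^2$ and $\mathbf e_1'\mathbf e_2\to1/2$. As $p$ is bounded, the formula for the volume of a ball gives $P(N_j\le\epsilon\sqrt d)\le(C\epsilon)^d$. So $d/(N_1N_2)$ and $d\,\mathbf e_1'\mathbf e_2/N_1^2$ converge in $L^2$ to $1/(2\sigma^2)$ and $1/(4\sigma^2)$. Since $\mathbf u'\mathbf X_j$ has mean zero and variance $\sigma^2$,
$$2\sigma^2d\;\partial_{\mathbf u}\|\boldsymbol\Xi(\mathbf x)\|^2=\mathbf u'\mathbf x+o(1).$$
This holds along every such sequence. It is therefore uniform on sets where $\mathbf u'\mathbf x$ is bounded and $\|\mathbf x\|^2/d\to\sigma^2$ uniformly. Integrating from $\mathbf X$ to $\mathbf X+\boldsymbol\mu$, we get
$$\frac{2\sigma^2d}{\|\boldsymbol\mu\|}\big\{\|\boldsymbol\Xi(\mathbf X+\boldsymbol\mu)\|^2-\|\boldsymbol\Xi(\mathbf X)\|^2\big\}=\mathbf u'\mathbf X+\delta/2+o_P(1).$$
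The right side converges in law to $N(\delta/2,\sigma^2)$. The same holds for $-\boldsymbol\mu$, and the result follows. □

**Lemma 5.1 :** There are absolute constants $\lambda\in(0,1/4]$ and $c>0$ such that, for every symmetric log-concave density $p$ and every $m$,
$$M:=E\exp[-\lambda\{\rho(X+m)-\rho(X)\}]\le A^c,\qquad\text{where }A=\int\sqrt{p(x)p(x+m)}\,dx.$$

**Proof of Lemma 5.1 :** Standardize $p$. We may assume that $0<m<2r$, because $M=0$ for $m\ge2r$. For $y\ge0$, put
$$p_\pm(y)=p(y\pm m/2),\qquad G(y)=\rho(y+m/2)-\rho(y-m/2),$$
with $G=\infty$ when $y+m/2\ge r$. Then $p_-\ge p_+$, and $g=\min(1,G)$ is continuous and nondecreasing with $g(0)=0$. Since $G(y)\ge m\psi(y-m/2)$ for $m/2<y<r+m/2$,
$$N:=\int_0^\infty p_-g^2\ \ge\ \int_0^rp\,\min(1,m\psi)^2.\tag{A.3}$$
By Lemma 4.1(i), $p/\bar F\ge\psi/2$ on $(0,r)$, and this is trivial on $(-r,0]$. Hence
$$\bar F(x_2)\le\bar F(x_1)\exp[-\{\rho(x_2)-\rho(x_1)\}/2]\qquad\text{for }x_1<x_2,\ |x_1|<r.\tag{A.4}$$

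*(i) (A lower bound for $1-M$.)* By symmetry, $M=\int_0^\infty(p_-e^{-\lambda G}+p_+e^{\lambda G})$, where the second term is zero if $p_+=0$. Therefore
$$1-M=\int_0^\infty(p_--p_+)(1-e^{-\lambda G})-\int_0^\infty p_+(e^{\lambda G}+e^{-\lambda G}-2).\tag{A.5}$$
We have $1-e^{-\lambda G}\ge\lambda g/2$ and $1-e^{-G/2}\ge g/3$. By Fubini's theorem and (A.4),
$$\int_0^\infty(p_--p_+)g=\int_0^\infty\{\bar F(y-m/2)-\bar F(y+m/2)\}\,dg\ge\frac13\int_0^\infty\bar F(y-m/2)\,g\,dg=\frac N6.$$
So the first integral in (A.5) is at least $\lambda N/12$.

In the second integral, put $x=y+m/2$ and use $e^{\lambda G}+e^{-\lambda G}-2\le\lambda^2G^2e^{G/4}$. Let $x_0$ solve $m\psi(x_0)=1$, with $x_0=r$ if there is no solution. For $x<x_0$ we have $G\le m\psi(x)\le1$. For $x>x_0$, convexity gives $G\le1+\rho(x)-\rho(x_0)$. By (A.4), given $X>x_0$, the variable $\rho(X)-\rho(x_0)$ is stochastically smaller than an exponential variable with mean $2$. Thus the second integral is at most
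$$C\lambda^2\Big\{\int_0^{x_0}p\,m^2\psi^2+\bar F(x_0)\Big\}\le C\lambda^2N,$$
by (A.3). Fixing a small absolute $\lambda$, we obtain $1-M\ge cN$.

*(ii) (An upper bound for $1-A$.)* By (F2), $\bar F(1/4)\ge1/4$. By (A.1) and convexity, $\psi(1/4)\ge c$. For $1/4\le x<r$, Lemma 4.1(ii) gives $s(x)\le\max\{3\psi(x),6\}\le C\psi(x)$. Since $s$ is nondecreasing, $s(x)\le C\{\psi(x)+\psi(1/4)\}$ on all of $(0,r)$. Integrating from $|y-m/2|$ to $y+m/2$ gives $\log(p_-/p_+)\le C\{G+m\psi(1/4)\}$. Hence
$$1-A=\int_0^\infty(\sqrt{p_-}-\sqrt{p_+})^2\le\int_0^\infty p_-\min\Big(1,\log\frac{p_-}{p_+}\Big)^2\le CN+C\min\{1,m\psi(1/4)\}^2.$$
By (A.3) and $\bar F(1/4)\ge1/4$, the last term is also at most $CN$. Together with (i), this gives $M\le e^{-c(1-A)}$.

*(iii) (Small values of $A$.)* By the Cauchy–Schwarz inequality, Lemma 2.1 and Chernoff's bound,
$$M^2\le Ee^{2\lambda\rho(X)}\,Ee^{-2\lambda\rho(X+m)}\le C\{e^{-2\lambda\rho(m/2)}+\bar F(m/2)\}\le Ce^{-2\lambda\rho(m/2)}.$$
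On the other hand, $A\ge\int\min\{p(x),p(x+m)\}\,dx=2\bar F(m/2)$. Proposition 2.1(a) with $d=1$ and Lemma 2.1 give $\bar F(m/2)\ge ce^{-2\rho(m/2)}$. So $M\le CA^{\lambda/2}$.

Consequently, $M\le A^{\lambda/4}$ when $A$ is below an absolute constant $A_0>0$. For $A\ge A_0$ we have $1-A\ge c\log(1/A)$, and the bound at the end of (ii) completes the proof. □

**Proof of Theorem 5.1 :** Let $\mathcal A(\boldsymbol\mu)=\int\sqrt{f(\mathbf x)f(\mathbf x-\boldsymbol\mu)}\,d\mathbf x$, which is the product of the $d$ marginal affinities. By Proposition 2.1(a), on the event $D(\mathbf X+\boldsymbol\mu)\ge D(\mathbf X)$ we have, almost surely,
$$1\le C\,e^{-\{R(\mathbf X+\boldsymbol\mu)-R(\mathbf X)\}}\,\{1+S(\mathbf X)\}\,\{1+S(\mathbf X+\boldsymbol\mu)\}^{-1}.$$
Raise this to the power $\lambda/3$ and apply Hölder's inequality to the three factors. By independence and Lemma 5.1, the first contributes at most $\mathcal A(\boldsymbol\mu)^{c/3}$. By Lemma 2.1,
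$$E\{1+S(\mathbf X)\}\le C\sqrt d,\qquad E\{1+S(\mathbf X+\boldsymbol\mu)\}^{-1}\le C/\sqrt d.$$
By Jensen's inequality, the other two factors therefore contribute at most $C$ together. The same argument applies to $-\boldsymbol\mu$, so
$$\Delta_{HD}(\boldsymbol\mu)\le C\mathcal A(\boldsymbol\mu)^{c/3}.$$
The Cauchy–Schwarz inequality, applied to the minimum and the maximum of the two densities, gives $\mathcal A^2\le4\Delta(1-\Delta)$. This proves the first assertion with $\kappa=c/6$.

By (F1), $\mathcal A$ is log-concave, and $\mathcal A(\mathbf0)=1$. So $\mathcal A(L\boldsymbol\mu)\le\mathcal A(\boldsymbol\mu)^L$ for $L\ge1$. If $\Delta(\boldsymbol\mu)\le1/4$, then $\mathcal A^2(\boldsymbol\mu)\le3/4$. For a large absolute $L$, it follows that
$$\Delta_{HD}(L\boldsymbol\mu)\le C\mathcal A(\boldsymbol\mu)^{cL/3}\le\mathcal A^2(\boldsymbol\mu)/4\le\Delta(\boldsymbol\mu).\qquad\square$$

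**Proof of Theorem 5.2 :** (a) Here $\Delta=e^{-md}/2$, $\rho(x)=x-1-\log x$ and $v(x)=(x-1)^2$. Since $E(1/X)=\infty$,
$$E\{\rho(X+m)-\rho(X)\}=m-E\log(1+m/X)<0$$
for small $m$. Also $S(\mathbf X+\boldsymbol\mu)=O_P(\sqrt d)$. By the law of large numbers and Proposition 2.1(a), $P\{D(\mathbf X+\boldsymbol\mu)>D(\mathbf X)\}\to1$. So an observation from the second population is misclassified with probability tending to one.

(b) The Bayes risk is at most $\mathcal A(\boldsymbol\mu)/2$, which decays geometrically. Since $\mathbf u'\mathbf X$ has the law of $\|\mathbf u\|_1X_1$, we have $D(\mathbf x)=P(X_1\ge\|\mathbf x\|_\infty)$ (see e.g., Massé and Theodorescu, 1994). The gap between the two largest values of $|X_i|$ tends to infinity in probability. When it exceeds $2$, one of $\|\mathbf X\pm\boldsymbol\mu\|_\infty$ is larger than $\|\mathbf X\|_\infty$ and the other is smaller. Hence $\Delta_{HD}\to1/2$.

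(c) The last co-ordinate alone gives $\Delta\le\Phi(-k^{1/8}/2)$. Let $D_0$ be the half-space depth with respect to $\mathbf U$. By independence of $\mathbf U$ and $Z$,
$$D_0(\mathbf u)\,\Phi(-|z|)\le D(\mathbf u,z)\le D_0(\mathbf u).$$
Further, $D_0(\mathbf u)$ is proportional to $\int_{\|\mathbf u\|}^1(1-t^2)^{(k-1)/2}\,dt$. For $1/2\le\|\mathbf u\|<1$, this integral lies between $(1-\|\mathbf u\|^2)^{(k+1)/2}/(k+1)$ and twice that quantity. Now $\sqrt k\,U_1$ and $k(1-\|\mathbf U\|^2)$ have normal and exponential limit laws, respectively. Therefore
$$\log D(\mathbf X\pm\boldsymbol\mu)-\log D(\mathbf X)=\mp\{1+o_P(1)\}\frac{U_1}{1-\|\mathbf U\|^2}+O_P(k^{1/4}).$$
The first term is of exact order $\sqrt k$ in probability. The two differences thus have opposite signs with probability tending to one, and $\Delta_{HD}\to1/2$.

Finally, for $p_{1/4}$, Proposition 3.1 gives $P(X+d^{-2/3}>1)\ge cd^{-8/9}$. Hence $2\Delta\le(1-cd^{-8/9})^d\to0$, and $\Delta_{HD}\to0$ by Theorem 5.1. As $\|\boldsymbol\mu\|=d^{-1/6}\to0$, Proposition 4.1 gives $\Delta_{SPD}\to1/2$. □
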